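# A short proof of strong convergence of an iterative algorithm for variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Yao, Noor, Noor and Liou for variational inequalities with an inverse strongly accretive operator in a uniformly convex and 2-uniformly smooth Banach space. We average the squared distances to the iterates, with weights supplied by the algorithm, and evaluate one inequality at the minimizer of this average. This proves convergence and also constructs the sunny nonexpansive retraction onto the solution set. Weak continuity of the duality mapping is not needed. Two points of the printed theorem require correction, as examples show: its parameter condition must be read with a strict inequality, and its minimum norm assertion, which we prove in Hilbert spaces, fails in general.

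**AMS subject classifications:** 47H06, 47H09, 47J25

**Key words:** variational inequality, accretive operator, Halpern iteration, weighted mean, sunny nonexpansive retraction

## 1. Introduction

Let $E$ be a real uniformly convex and 2-uniformly smooth Banach space with normalized duality mapping $J$. Let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E$ be $\alpha$-inverse strongly accretive. We look for a point $p\in C$ with

$$\langle Ap,J(x-p)\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We write $S(C,A)$ for the set of such points and assume that it is nonempty.

Given a sunny nonexpansive retraction $Q$ of $E$ onto $C$, Aoyama, Iiduka and Takahashi [1] studied the weak convergence of

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q(x_n-\lambda_nAx_n). \tag{2}$$

Yao, Noor, Noor and Liou [15] added an anchor $u\in E$:

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q[\beta_nu+(1-\beta_n)Q(x_n-\lambda_nAx_n)]. \tag{3}$$

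Here $\alpha_n,\beta_n\in(0,1)$ and $0<a\le\lambda_n\le\alpha/K^2$, where $K$ is the smoothness constant of $E$. Their Theorem 1 says that $x_n\to Q'u$ strongly, where $Q'$ is the sunny nonexpansive retraction onto $S(C,A)$. It assumes a weakly sequentially continuous duality mapping and

(i) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;

(ii) $\beta_n\to0$ and $\sum\beta_n=\infty$;

(iii) $\lambda_{n+1}-\lambda_n\to0$.

Condition (i) is printed in [15] with "$\le1$". The proof there uses "$<1$", and the printed version is false (Remark 1). The theorem also asserts that $Q'0$ is the solution of minimum norm. This is true in Hilbert spaces, but not in general (Remark 2).

The proof in [15] combines Suzuki's lemma on averaged sequences [10], the demiclosedness principle, the weak continuity of $J$ and Xu's lemma on real sequences [14]. It takes the existence of $Q'$ as known. For closely related Halpern-type schemes there is a second route, which avoids weak continuity; see Saejung [9], López, Martín-Márquez, Wang and Xu [6], and Aoyama and Toyoda [2]. In the form given in [2], it uses Maingé's lemma [7], Xu's lemma, and a comparison of the iterates with an implicit path $v_t=tu+(1-t)Tv_t$. The convergence of that path is Reich's theorem [8].

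The proof below uses neither Suzuki's nor Maingé's lemma, nor demiclosedness, nor the implicit path. It does not assume that $Q'$ exists, and it never compares two consecutive steps. Averaging the one-step estimate along an ultrafilter $\mathcal U$ gives

$$\lim_{\mathcal U}\|x_n-p\|^2+\varphi(p)\le-\varphi'(p)(u-p),\quad\forall p\in S(C,A),$$

where $\varphi(y)$ is a mean squared distance from $y$ to the iterates. The minimizer of $\varphi$ solves (1). At that point the right side is zero, and hence so is the left.

Minimizing such a function is an old idea. Reich [8] and Takahashi and Ueda [11] applied it to the implicit path (see [5] for the history), and Banach limits have also been used in this way for explicit iterates, for example in [4]. Dividing a residual term by $\beta_n$, as we do in (7), is known from Hilbert space arguments such as [12]. The step that appears to be new is to replace the Banach limit by the mean generated by the recursion itself (Lemma 4). This mean controls the iterates directly, so no auxiliary path is needed.

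## 2. Preliminaries

Throughout, $E$, $C$, $A$ and $Q$ are as in the introduction. Thus $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and, with $\alpha>0$,

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

We use smoothness only in the form

$$0\le\|x+h\|^2-\|x\|^2-2\langle h,Jx\rangle\le2K^2\|h\|^2,\quad\forall x,h\in E. \tag{4}$$

The left inequality follows from the definition of $J$. Applied to $-h$, it turns the defining inequality $\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2K^2\|h\|^2$ of the smoothness constant into the right one. Any $K>0$ satisfying (4) may be used below.

A retraction $R$ of $E$ onto a subset is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x\in E$ and $t\ge0$. The first three lemmas are standard; we include their proofs to keep the paper self-contained.

**Lemma 1** (see [3]). *Let $D\subset E$. For each $x\in E$, at most one $q\in D$ satisfies*

$$\langle x-q,J(p-q)\rangle\le0,\quad\forall p\in D. \tag{5}$$

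*A mapping $R:E\to D$ is a sunny nonexpansive retraction onto $D$ if and only if $q=Rx$ satisfies (5) for every $x\in E$.*

**Proof.** If $(x,q)$ and $(x',q')$ satisfy (5), addition gives $\|q-q'\|^2\le\langle x-x',J(q-q')\rangle$, so $\|q-q'\|\le\|x-x'\|$. Also, (5) holds when $q=x\in D$, and it persists when $x$ is replaced by $q+t(x-q)$ with $t\ge0$. This proves uniqueness and sufficiency.

Conversely, if $R$ is a sunny nonexpansive retraction and $q=Rx$, then $\|p-q\|^2\le\|p-q-t(x-q)\|^2$ for $p\in D$ and $t>0$. Expand by (4), divide by $t$ and let $t\to0$. □

**Lemma 2** (see [1, 6]). *Let $0<a\le\lambda\le\alpha/K^2$. Then $T_\lambda=Q(I-\lambda A):C\to C$ is nonexpansive, its fixed point set is $S(C,A)$, and*

$$\|T_\lambda x-T_ax\|\le\|T_\lambda x-x\|,\quad\forall x\in C.$$

**Proof.** By (4),

$$\|x-y-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-2\lambda(\alpha-K^2\lambda)\|Ax-Ay\|^2\le\|x-y\|^2.$$

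By Lemma 1, $p=Q(p-\lambda Ap)$ is equivalent to (1). Finally, put $w=T_\lambda x$ and $t=a/\lambda$. Since $Q$ is sunny,

$$w=Q\big(w+t(x-\lambda Ax-w)\big)=Q\big(x-aAx+(1-t)(w-x)\big).$$

Hence $\|w-T_ax\|\le(1-t)\|w-x\|$. □

**Lemma 3** (see [13]). *For each bounded set $B\subset E$ there is a nondecreasing function $g:[0,\infty)\to[0,1]$, positive on $(0,\infty)$, such that for $x,y\in B$ and $t\in[0,1]$,*

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)g(\|x-y\|).$$

**Proof.** Put $\Delta(x,y)=\|x\|^2+\|y\|^2-2\|\frac{x+y}2\|^2\ge\frac12(\|x\|-\|y\|)^2$. Convexity of $\|\cdot\|^2$ on each half of the segment $[x,y]$ gives the inequality with last term $-\min\{t,1-t\}\Delta(x,y)$. So we may take

$$g(s)=\inf\big(\{1\}\cup\{\Delta(x,y):x,y\in B,\ \|x-y\|\ge s\}\big).$$

If $x_k,y_k\in B$ and $\Delta(x_k,y_k)\to0$, then along a subsequence $\|x_k\|$, $\|y_k\|$ and $\|\frac{x_k+y_k}2\|$ have a common limit. Uniform convexity gives $x_k-y_k\to0$ along it. Thus $g(s)>0$ for $s>0$. □

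The last lemma supplies the mean. We write $\mu(b_n)$ for the value of a functional $\mu$ at the sequence $\{b_n\}$.

**Lemma 4.** *Let $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a linear functional $\mu$ on $\ell^\infty$, with $\liminf b_n\le\mu(b_n)\le\limsup b_n$, such that for bounded real sequences*

$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n\ \text{ for all large }n\quad\Longrightarrow\quad\lim_{\mathcal U}s_n\le\mu(b_n).$$

**Proof.** Put $m_0=0$ and $m_{n+1}=(1-\gamma_n)m_n+\gamma_nb_n$. This sequence is bounded and depends linearly on $\{b_n\}$. Define $\mu(b_n)=\lim_{\mathcal U}m_n$.

The hypothesis on $s_n$ gives $s_{n+1}-m_{n+1}\le(1-\gamma_n)(s_n-m_n)$ for large $n$. As $\prod_{n\ge N}(1-\gamma_n)=0$ for every $N$, we get $\limsup(s_n-m_n)\le0$, which proves the implication. Taking for $s_n$ any constant below $\liminf b_n$ shows that $\mu(b_n)\ge\liminf b_n$. Apply this to $-b_n$ for the upper bound. □

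## 3. Main results

We first write (3) with names for its intermediate points.

**Algorithm 1.** *Given $u\in E$ and $x_0\in C$, put for $n\ge0$*

$$w_n=T_{\lambda_n}x_n,\quad z_n=\beta_nu+(1-\beta_n)w_n,\quad y_n=Qz_n,\quad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n. \tag{6}$$

**Theorem 1.** *Let $E$ be a uniformly convex and 2-uniformly smooth Banach space, and let $Q$ be a sunny nonexpansive retraction of $E$ onto a nonempty closed convex set $C$. Let $A:C\to E$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Let $\alpha_n,\beta_n\in(0,1)$ and $0<a\le\lambda_n\le\alpha/K^2$, and assume that*

*(a) $\beta_n/\alpha_n\to0$;*

*(b) $\sum_{n=0}^\infty(1-\alpha_n)\beta_n=\infty$.*

*Then there is a unique sunny nonexpansive retraction $Q'$ of $E$ onto $S(C,A)$, and the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $Q'u$.*

**Proof.** *Step 1: the one-step estimate.* Let $p\in S(C,A)$ and $\gamma_n=(1-\alpha_n)\beta_n$. We have $\|w_n-p\|\le\|x_n-p\|$ and $\|y_n-p\|\le\|z_n-p\|$. By induction, the four sequences in (6) stay in the closed ball about $p$ of radius $r=\max\{\|u-p\|,\|x_0-p\|\}$.

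Pairing $z_n-p=\beta_n(u-p)+(1-\beta_n)(w_n-p)$ with $2J(z_n-p)$ gives

$$2\|z_n-p\|^2\le2\beta_n\langle u-p,J(z_n-p)\rangle+(1-\beta_n)\big(\|x_n-p\|^2+\|z_n-p\|^2\big).$$

With $b_n=2\langle u-p,J(z_n-p)\rangle-\|z_n-p\|^2$, this reads

$$\|z_n-p\|^2\le(1-\beta_n)\|x_n-p\|^2+\beta_nb_n.$$

Lemma 3, applied to $x_n-p$ and $y_n-p$, now yields

$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n\Big[b_n-\frac{\alpha_n}{\beta_n}g_n\Big],\qquad g_n=g(\|x_n-y_n\|). \tag{7}$$

*Step 2: averaging.* Fix a free ultrafilter $\mathcal U$, take $\mu$ from Lemma 4, and put

$$\varphi(y)=\mu(\|z_n-y\|^2),\quad y\in E.$$

By (4), $\varphi$ is Fréchet differentiable, with $\varphi'(y)h=-2\mu(\langle h,J(z_n-y)\rangle)$.

By (a), for any constant $c\ge0$ we may replace $\alpha_n/\beta_n$ by $c$ in (7) for all large $n$. So Lemma 4 gives $\lim_{\mathcal U}\|x_n-p\|^2\le\mu(b_n)-c\,\mu(g_n)$. Taking $c=0$, we obtain

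$$\lim_{\mathcal U}\|x_n-p\|^2+\varphi(p)\le-\varphi'(p)(u-p),\quad\forall p\in S(C,A). \tag{8}$$

Letting $c\to\infty$, we obtain $\mu(g_n)=0$. Since $\|x_n-y_n\|\le\varepsilon+2rg_n/g(\varepsilon)$ for every $\varepsilon>0$, it follows that $\mu(\|x_n-y_n\|)=0$.

*Step 3: the minimizer solves (1).* The function $\varphi$ is continuous, coercive and, by Lemma 3, strictly convex. As $E$ is reflexive, $\varphi$ has a unique minimizer $q\in E$.

Consider the nonexpansive mapping $T=T_aQ:E\to C$. Using $Tz_n=T_ay_n$, Lemma 2 and $\|w_n-y_n\|\le\|w_n-z_n\|$, we get

$$\begin{aligned}
\|z_n-Tz_n\|&\le\|z_n-w_n\|+\|w_n-T_ax_n\|+\|x_n-y_n\|\\
&\le\|z_n-w_n\|+\|w_n-x_n\|+\|x_n-y_n\|\\
&\le2\beta_n\|u-w_n\|+2\|x_n-y_n\|.
\end{aligned}$$

Since $\beta_n\to0$ by (a), we have $\mu(\|z_n-Tz_n\|)=0$. Square the inequality $\|z_n-Tq\|\le\|z_n-q\|+\|z_n-Tz_n\|$ and apply $\mu$. All terms are bounded, so $\varphi(Tq)\le\varphi(q)$. Hence $Tq=q$, that is, $q\in S(C,A)$.

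*Step 4: conclusion.* Put $p=q$ in (8). Since $\varphi'(q)=0$,

$$\lim_{\mathcal U}\|x_n-q\|=0\quad\text{and}\quad\varphi(q)=0.$$

By the Cauchy–Schwarz inequality, $\mu(\|z_n-q\|)=0$, so $\varphi(y)=\|q-y\|^2$ for all $y$. Thus (8) becomes $2\|q-p\|^2\le2\langle u-p,J(q-p)\rangle$, or

$$\langle u-q,J(p-q)\rangle\le0,\quad\forall p\in S(C,A).$$

By Lemma 1, this determines $q$ from $u$, independently of $\mathcal U$. So $x_n\to q$ along every free ultrafilter, which means that $x_n\to q$. As $u\in E$ was arbitrary, Lemma 1 also shows that $Q':u\mapsto q$ is the unique sunny nonexpansive retraction onto $S(C,A)$. □

We recover the corrected theorem of [15], without condition (iii) and without weak continuity.

**Corollary 1.** *Theorem 1 holds with (a) and (b) replaced by conditions (i) and (ii) of the introduction. If, in addition, $E$ is a Hilbert space and $u=0$, then the limit is the element of minimum norm in $S(C,A)$.*

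**Proof.** Under (i), both $\alpha_n$ and $1-\alpha_n$ are bounded away from zero, so (ii) implies (a) and (b). In a Hilbert space, (5) with $x=0$ and $q=Q'0$ gives $\|q\|^2\le\langle q,p\rangle\le\|q\|\|p\|$ for all $p\in S(C,A)$. □

Neither correction to the printed statement can be omitted.

**Remark 1.** Take $E=C=\mathbb R$, $A=0$, $u=0$ and $x_0=1$. Then $Q'u=0$ and

$$x_n=\prod_{k<n}\big(1-(1-\alpha_k)\beta_k\big),$$

which tends to $0$ only if (b) holds. The choice $\beta_n=1-\alpha_n=1/(n+2)$, with constant $\lambda_n$, satisfies the conditions printed in [15] and gives $x_n\to1/2$. Since the printed conditions imply (a), Theorem 1 covers every pair of sequences $\{\alpha_n\}$, $\{\beta_n\}$ for which the printed convergence assertion is valid.

**Remark 2.** Let $E=\mathbb R^3$ with the $\ell^4$ norm; this space satisfies all the assumptions of [15]. Put $e=(1,1,1)$, $v=(2,-1,-1)$, $C=v+\mathbb Re$ and $A=0$. The mapping

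$$Q(\xi_1,\xi_2,\xi_3)=v+\tfrac13(\xi_1+\xi_2+\xi_3)e$$

is an affine retraction onto $C$, hence sunny, and it is nonexpansive by Jensen's inequality. Here $S(C,A)=C$ and $Q'=Q$, so for $u=0$ the iterates converge to $v$. But $v-\frac12e\in C$ and

$$\|v-\tfrac12e\|^4=\tfrac{243}{16}<18=\|v\|^4.$$

What remains true in general is $\|Q'0\|\le2\inf_{p\in S(C,A)}\|p\|$, because $\|Q'0-p\|=\|Q'0-Q'p\|\le\|p\|$.

## 4. Applications

The application to strongly accretive operators in [15, Theorem 2] also holds without weak continuity or condition (iii).

**Theorem 2.** *Let $E$, $C$, $Q$, $\{\alpha_n\}$ and $\{\beta_n\}$ be as in Theorem 1. Let $A:C\to E$ be $L$-Lipschitz with $S(C,A)\neq\emptyset$, and suppose that for some $\eta>0$,*

$$\langle Ax-Ay,J(x-y)\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in C.$$

*If $0<a\le\lambda_n\le\eta/(K^2L^2)$, then (1) has exactly one solution, and the sequence (3) converges strongly to it for all $u\in E$ and $x_0\in C$.*

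**Proof.** The operator $A$ is $\eta/L^2$-inverse strongly accretive, so Theorem 1 applies. If $p$ and $q$ both solve (1), adding the two inequalities gives $\eta\|p-q\|^2\le\langle Ap-Aq,J(p-q)\rangle\le0$. □
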